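# The copositive hierarchy on random graphs: a converse to the neighborhood bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The neighborhood bound of order $r$ fixes $r$ vertices of a stable set in the worst possible way and applies Schrijver's theta number to the vertices still available. Liu and Meng showed that level $r$ of the copositive sum-of-squares hierarchy is at least as strong as this bound. We prove a converse for almost all graphs. With high probability over $G(n,1/2)$, both quantities equal $\sqrt{n/2^r}$ up to a factor $n^{o(1)}$, simultaneously for all $0\le r\le\log_2 n$. We also show that the first exact level is $(1+o(1))\log_2 n$, half of the general guarantee $\alpha-1$. The same degree threshold holds for Boolean sums of squares with monomial multipliers. For the lower bounds, we truncate the pseudo-calibrated moments of Barak et al. far below their degree and repair the resulting error with point masses on small stable sets.

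## 1 Introduction

Let $G$ be a graph with vertex set $V$, adjacency matrix $A_G$ and stability number $\alpha(G)$. Introduce a variable $x_v$ for each vertex, and put $s=\sum_v x_v$ and $Q_G=x^{\mathsf T}(I+A_G)x$. We call a polynomial in $x$ *SOS* if it becomes a sum of squares under $x_v=z_v^2$. The copositive hierarchy of de Klerk and Pasechnik [5] is the nonincreasing sequence of upper bounds on $\alpha(G)$ given by

$$\vartheta^{(r)}(G)=\min\{t: s^r(tQ_G-s^2)\text{ is SOS}\}.\tag{1}$$

The graph with no vertices has value zero. Level zero is Schrijver's theta number, which is at most the Lovász number $\vartheta(G)$. Level $r$ is *exact* if $\vartheta^{(r)}(G)=\alpha(G)$. Baek and Vargas [3] proved that level $\alpha(G)-1$ is always exact.

A simpler way to improve level zero is to guess part of the stable set. Write $N[S]$ for the closed neighborhood of $S$. For $0\le r\le\alpha(G)$, the *neighborhood bound* is

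$$\beta_r(G)=r+\max\{\vartheta^{(0)}(G-N[S]): S\text{ stable},\ |S|=r\}.$$

Liu and Meng [11, Theorem 1] proved the conjecture of Gvozdenović and Laurent [8] that

$$\vartheta^{(r)}(G)\le\beta_r(G).\tag{2}$$

Their certificate lies in the cone of Peña, Vera, and Zuluaga [13], so it squares only linear forms in $x$. Level $r$ may square forms of degree up to about $r/2$. How much does this freedom gain over (2) on a typical graph, and how early does the hierarchy typically become exact?

Let $G\sim G(n,1/2)$, take logarithms to base two, and set $\ell=\log n$. *With high probability* means with probability tending to one as $n\to\infty$. With high probability $\alpha(G)=(2+o(1))\ell$, whereas $\vartheta(G)$ has order $\sqrt n$ [10]; see [14] for recent work on the constant. Each guessed vertex roughly halves the remaining graph and so gains a factor $\sqrt2$. Alon, Krivelevich, and Sudakov [1] used this to find hidden cliques. Feige and Krauthgamer [6] showed that $r=o(\log n)$ rounds of the Lovász–Schrijver hierarchy give about $\sqrt{n/2^r}$. Their moments, however, can be negative on squares of higher degree [4, Section 2.2].

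For general squares, Barak, Hopkins, Kelner, Kothari, Moitra, and Potechin [4] proved the lower bound $n^{1/2-O(\sqrt{d/\ell})}$ at degree $d$. Xu, Fu, Qiao, and Tao [16] reach the square-root scale at degree four. The bound of [4] applies to (1), because the Lasserre hierarchy refines it [8]. It does not determine the exponent of $n$ at levels proportional to $\ell$, and it places the first exact level only between $\Omega(\ell)$ and $(2+o(1))\ell$. We determine both.

**Theorem 1** (Converse to the neighborhood bound)**.** *There is an absolute constant $C$ such that, with high probability over $G\sim G(n,1/2)$, every integer $0\le r\le\ell$ satisfies*

$$2^{-C\sqrt{\ell\log\ell}}\sqrt{n/2^r}\ \le\ \vartheta^{(r)}(G)\ \le\ \beta_r(G)\ \le\ C\bigl(\sqrt{n/2^r}+\ell\bigr).\tag{3}$$

For example, level $\lfloor\ell/2\rfloor$ has value $n^{1/4+o(1)}$. The full hierarchy improves the neighborhood bound by at most a factor $n^{o(1)}$ throughout this range.

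**Theorem 2** (The first exact level)**.** *Fix $0<\varepsilon<1$. With high probability over $G\sim G(n,1/2)$, we have $\vartheta^{(r)}(G)\ge n^{\varepsilon/2-o(1)}$ for all $r\le(1-\varepsilon)\ell$, while*

$$\vartheta^{(r)}(G)=\beta_r(G)=\alpha(G)\qquad\text{for }r=\lceil(1+\varepsilon)\ell\rceil .$$

*Hence the first exact level is $(1+o(1))\ell=(\tfrac12+o(1))\alpha(G)$.*

Both theorems also hold for the Peña–Vera–Zuluaga bound, which lies between $\vartheta^{(r)}$ and $\beta_r$.

The threshold does not move if certificates may also use the equations $x_v^2=x_v$. For a vector $y=(y_S)_{|S|\le d}$ indexed by subsets of $V$, and for $|W|\le d$, put

$$\mathcal A_W=\{A\supseteq W: |W|+2|A\setminus W|\le d\},\qquad M_W(y)=(y_{A\cup B})_{A,B\in\mathcal A_W}.$$

Call $y$ *$d$-feasible* if it vanishes on nonstable sets and every $M_W(y)$ is positive semidefinite. Let $\operatorname{sos}_d(G)$ be the maximum of $\sum_v y_{\{v\}}$ over $d$-feasible $y$ with $y_\varnothing=1$. Lasserre's relaxation of degree $d$ keeps only the matrix with $W=\varnothing$.

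**Theorem 3.** *Fix $0<\varepsilon<1$. With high probability over $G\sim G(n,1/2)$, we have $\operatorname{sos}_d(G)\ge n^{\varepsilon^2/100}$ for $2\le d\le(1-\varepsilon)\ell$, and $\operatorname{sos}_d(G)=\alpha(G)$ for $d\ge(1+\varepsilon)\ell$.*

The exactness in Theorem 3 uses the matrices with $W\ne\varnothing$, and we do not claim it for Lasserre's relaxation. Nor do we claim (3) for $\operatorname{sos}_d$.

Our lower bounds use three ideas from [4]: pseudo-calibration, factorization along minimum separators, and the tradeoff inequality for overlapping factors. We prove the versions we need. As in [9], indicators of stable sets are kept as unexpanded factors. The sharp dependence on $r$ comes from three changes. First, we truncate a moment $y_S$ by the number $\tau$ of vertices outside $S$, which can be much smaller than $d$. Second, our trace estimate sums over all edge sets at once and pays only $2^{d+\tau}$ for each repeated vertex. Third, we prove only approximate positivity and then add point masses. The copositive objective barely sees these masses, so $\tau$ of order $\sqrt{\ell\log\ell}$ suffices.

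For fixed $r$, a separate short argument removes the subpolynomial loss in (3) and also covers Paley graphs (Proposition 10).

## 2 From approximate moments to lower bounds

Write $x_W=\prod_{v\in W}x_v$. Given a $d$-feasible $y$ with $d\ge2$, let $\mathcal L$ be the linear functional that sends each monomial of degree at most $d$ with support $S$ to $y_S$. If $|W|+2\deg p\le d$, then $\mathcal L(x_Wp^2)$ is a value of the quadratic form $M_W(y)$, so it is nonnegative. Averaging over sign changes of $z$ shows that every SOS form of degree $d$ is a sum of such terms.

Put $m_j=\mathcal L(s^j)$. Since $y$ vanishes on nonstable sets, $\mathcal L(s^{d-2}Q_G)=m_{d-1}$. Applying $\mathcal L$ to (1) gives

$$\vartheta^{(d-2)}(G)\,m_{d-1}\ge m_d.\tag{4}$$

For $1\le j<d$ and every real $u$ we have $\mathcal L(s^{j-1}(s-u)^2)\ge0$, so $m_j^2\le m_{j-1}m_{j+1}$. Thus $m_d/m_{d-1}\ge m_1/m_0$ when $m_1>0$, and

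$$\alpha(G)\le\operatorname{sos}_d(G)\le\vartheta^{(d-2)}(G).\tag{5}$$

Now let $G\sim G(n,1/2)$ with $n$ large. Choose integers $d,\tau$ and a real number $\omega$ with

$$d\ge2,\qquad \tau\ge C_0\log\ell,\qquad \omega\ge\ell^2,\qquad \omega^2\,2^{d+4\tau}\le n,\tag{6}$$

where $C_0$ is a large absolute constant. Set $q=\omega/n$. For a pair $e$ of vertices, let $g_e=-1$ if $e$ is an edge of $G$ and $g_e=1$ otherwise. Put

$$g_E=\prod_{e\in E}g_e,\qquad c_S=\prod_{e\subseteq S}(1+g_e),\qquad \delta_S=q^{|S|}2^{\binom{|S|}2}.$$

Thus $c_S=2^{\binom{|S|}{2}}$ if $S$ is stable, and $c_S=0$ otherwise. Define

$$y_S=c_S\sum_E q^{|S\cup V(E)|}g_E,\tag{7}$$

where $E$ runs over sets of pairs, none contained in $S$, that cover at most $\tau$ vertices outside $S$.

**Proposition 4.** *There are absolute constants $C_0,C_1$ such that, under (6), the following holds with probability at least $1-1/n$. With $\eta=\ell^{C_1d}2^{-\tau^2}$, every stable $W$ of size at most $d$ satisfies*

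$$\tfrac12\delta_W\le y_W\le\tfrac32\delta_W,\qquad M_W(y)\succeq-\eta\operatorname{diag}\bigl(\delta_A\omega^{|A\setminus W|}\bigr)_{A\in\mathcal A_W}.$$

We prove this in Section 3. To use it, we need the number of stable sets of each size $j\le\ell$. The variance of this number, divided by its squared mean, is at most $\sum_{i=1}^j(j^2/n)^i2^{\binom i2}=O(\ell^2/\sqrt n)$. By Chebyshev's inequality, with high probability

$$\sum_{S\text{ stable},\ |S|=j}\delta_S=(1+o(1))\frac{\omega^j}{j!}\qquad\text{uniformly for }0\le j\le\ell.\tag{8}$$

This event does not depend on $\omega$. Assume it and the conclusion of Proposition 4.

We repair $y$ as follows. For stable $Y$ with $|Y|\le d$, put

$$w_Y=\eta\,2^d\sum_{\substack{A\supseteq Y\text{ stable}\\ |A|\le d}}\delta_A\omega^{d-|A|},\qquad y'_S=y_S+\sum_{Y\supseteq S}w_Y.$$

We claim that $y'$ is $d$-feasible. It vanishes on nonstable sets, so it suffices to test $M_W(y')$ for stable $W$ on a vector $f$ supported on the stable members of $\mathcal A_W$. The added masses contribute $\sum_Yw_YF(Y)^2$, where $F(Y)=\sum_{A\subseteq Y}f_A$. Möbius inversion and Cauchy–Schwarz give $f_A^2\le2^d\sum_{Y\subseteq A}F(Y)^2$. Since $|A\setminus W|\le d-|A|$ on $\mathcal A_W$,

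$$\eta\sum_A\delta_A\omega^{|A\setminus W|}f_A^2\le\sum_Yw_YF(Y)^2,$$

which proves the claim. By (8), the total added mass satisfies

$$w:=\sum_Yw_Y\le3\eta(4\omega)^d.\tag{9}$$

*Proof of Theorem 1.* Take $d=r+2$, $\tau=\lceil C_2\sqrt{\ell\log\ell}\rceil$ and $\omega=2^{-2\tau}\sqrt{n/2^d}$, where $C_2$ is a large constant. For the lower bound it suffices to show $\vartheta^{(r)}(G)\ge\omega/\ell^2$. This is trivial if $\omega<\ell^2$. Otherwise (6) holds, and so $d\le\ell$. With high probability Proposition 4 applies to all these values of $r$ at once.

Form the moments $m_j$ of $y'$. All entries of $y'$ are nonnegative, so (8) gives

$$m_d\ge d!\sum_{|S|=d}y_S\ge\omega^d/3.$$

To bound $m_{d-1}$, group the $(d-1)$-tuples of vertices by their pattern of equal entries. A pattern with $j$ classes contributes $j!\sum_{|S|=j}y_S\le2\omega^j$ through $y$. Each position either opens a class or joins one of at most $d$ earlier classes, so these contributions total at most $2(\omega+d)^{d-1}\le6\omega^{d-1}$. By (9), the added masses contribute at most

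$$d^dw\le2^{O(\ell\log\ell)-\tau^2}\omega^{d-1}\le\omega^{d-1}$$

when $C_2$ is large. Now (4) gives $\vartheta^{(r)}(G)\ge\omega/21$.

The middle inequality of (3) is (2). For the last one, recall that

$$\vartheta(H)=\max\{\langle J,X\rangle: X\succeq0,\ \operatorname{tr}X=1,\ X_{uv}=0\text{ for }uv\in E(H)\},\tag{10}$$

where $J$ is the all-ones matrix. In particular $\vartheta(H)\le\|J-2A_H\|$. Fix an $r$-set $S$ and let $H=G-N[S]$. The order $m$ of $H$ is binomial with mean at most $n/2^r$, so $m\le6n/2^r+2\ell^2$ except with probability $2^{-2\ell^2}$. Given its vertex set, $H$ is a uniformly random graph. A random symmetric sign matrix of order $m$ has norm $O(\sqrt m+u)$ except with probability $4e^{-u^2}$ [15, Corollary 4.4.8]. Take $u=2\ell$ and sum over the at most $(\ell+1)2^{\ell^2}$ sets $S$. □

*Proof of the lower bound in Theorem 3.* Since $\operatorname{sos}_d$ is nonincreasing in $d$, we may take $d=\lfloor(1-\varepsilon)\ell\rfloor$. The parameters $\tau=\lfloor\varepsilon\ell/8\rfloor$ and $\omega=n^{\varepsilon^2/80}$ satisfy (6). By (9),

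$$\log w\le\varepsilon^2\ell^2\bigl(\tfrac1{80}-\tfrac1{64}\bigr)+O(\ell\log\ell),$$

so $w=o(1)$. Thus $y'_\varnothing\le2$ and $\sum_vy'_{\{v\}}\ge\omega/3$. Normalizing $y'$ gives $\operatorname{sos}_d(G)\ge\omega/6\ge n^{\varepsilon^2/100}$. □

## 3 Proof of approximate positivity

Fix $W$ with $|W|\le d$. All matrices in this section are indexed by $\mathcal A_W$.

A *ribbon* is a tuple $R=(X,E,A,B)$, where $(X,E)$ is a graph on a subset $X=X(R)$ of $V$. Its *left end* $A$ and *right end* $B$ are members of $\mathcal A_W$ contained in $X$. We require that no pair in $E$ lie inside $A$ or inside $B$, and that $E$ cover $X\setminus(A\cup B)$. Ribbons do not depend on $G$. Exchanging the ends gives $R^{\mathsf T}$. Let $[R]$ be the matrix whose $(A,B)$ entry is

$$\frac{q^{|X|}}{\sqrt{\delta_A\delta_B}}\;g_E\prod_{e\subseteq A\text{ or }e\subseteq B}(1+g_e)$$

and whose other entries vanish. Expanding the factors of $c_{A\cup B}$ that join $A\setminus B$ to $B\setminus A$ in (7) gives

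$$\Lambda:=\Bigl(\frac{y_{A\cup B}}{\sqrt{\delta_A\delta_B}}\Bigr)_{A,B}=\sum_{R:\ |X\setminus(A\cup B)|\le\tau}[R].\tag{11}$$

The ribbons with $X=A=B$ sum to the coordinate projection $\Pi$ onto the stable sets.

Paths may consist of one vertex. A set $T$ is *linked* to $Z$ if there are $|T|$ disjoint $T$–$Z$ paths. A *separator* of $R$ is a vertex set that meets every $A$–$B$ path. Let $\operatorname{sep}R$ be the least size of a separator, and put

$$\deg R=|X|+\operatorname{sep}R-|A|-|B|.$$

Every separator contains $A\cap B\supseteq W$, so $\deg R\ge|X\setminus(A\cup B)|$. A ribbon is *left* if $B$ is its only minimum separator and every vertex of $X\setminus B$ can be reached from $A$ without meeting $B$. It is *middle* if $\operatorname{sep}R=|A|=|B|$. In both cases $\deg R=|X|-|A|$.

Let $\sigma$ be a left ribbon with ends $A,T$, and let $R'$ be a ribbon with ends $T,B$ such that $X(\sigma)\cap X(R')=T$. A *gluing* of $\sigma$ and $R'$ is their union, with ends $A,B$, together with any set of pairs in $T$ that lie inside neither $A$ nor $B$. By Menger's theorem, $\sigma$ contains disjoint paths $P_t$ from $A$ to the vertices $t\in T$. Hence every gluing is a ribbon. Since $(1+g_e)^2=2(1+g_e)$,

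$$[\sigma][R']=\sum_{R\text{ a gluing of }\sigma\text{ and }R'}[R].\tag{12}$$

**Lemma 5.** *Let $R=(X,E,A,B)$ be a ribbon and $B\subseteq Z\subseteq X$. Then $R$ is, in exactly one way, a gluing of a left ribbon $\sigma$ and a ribbon $R'$ such that $Z\subseteq X(R')$ and the left end of $R'$ is linked to $Z$ in $R'$. Moreover, $R$ is left if and only if $R'$ is left.*

*Proof.* For $D\subseteq X\setminus Z$, let $\partial D$ consist of the vertices outside $D$ that lie in $A$ or have a neighbor in $D$. This set separates $A$ from $Z$. Conversely, an $A$–$Z$ separator $T$ contains $\partial D(T)$, where $D(T)$ is the set reachable from $A$ without meeting $T$. The function $|\partial D|=|D\cup\partial D|-|D|$ is submodular, so it has a smallest minimizer $D$. Then $T=\partial D$ is a minimum $A$–$Z$ separator and $D=D(T)$. Every minimum $A$–$Z$ separator $T'$ satisfies $T'=\partial D(T')$ and $D\subseteq D(T')$. Also $W\subseteq T$ and $|T|\le|A|$, so $T\in\mathcal A_W$.

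Let $\sigma$ have vertex set $D\cup T$ and the edges meeting $D$. Let $R'$ have vertex set $X\setminus D$ and the remaining edges not inside $T$. There are $|T|$ disjoint $A$–$Z$ paths, each meeting $T$ once, and their final segments link $T$ to $Z$ in $R'$. A separator $T'$ of $\sigma$ with $|T'|\le|T|$ is a minimum $A$–$Z$ separator with $D(T')\subseteq D$, so it equals $T$. Thus $\sigma$ is left.

In any gluing of the required kind, the common end $T'$ is a minimum $A$–$Z$ separator, and the left factor has vertex set $D(T')\cup T'$. Since $D\subseteq D(T')$, the set $T$ is a minimum separator of that factor. Hence $T'=T$, which proves uniqueness.

Suppose $R$ is left. Every separator of $R'$ separates $R$, so $B$ is the only minimum separator of $R'$. Cutting paths at their last vertex in $T$ gives the reachability condition for $R'$.

Suppose instead that $R'$ is left. Reachability in $R$ follows by prefixing the paths $P_t$. Let $Y$ be a separator of $R$ with $|Y|\le|B|$. The set

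$$(Y\setminus X(\sigma))\cup\{t\in T:P_t\text{ meets }Y\}$$

separates $R'$ and has size at most $|Y|$, so it equals $B$. Thus $Y\setminus X(\sigma)=B\setminus T$ and $|Y\cap X(\sigma)|\le|B\cap T|$. Now $(Y\cap X(\sigma))\cup(T\setminus B)$ separates $\sigma$ and has size at most $|T|$, so it equals $T$. Therefore $Y\supseteq B\cap T$, and $Y=B$. □

A *chain* $m=(R_1,\dots,R_k)$ is a sequence of ribbons in which each right end is the next left end. The ribbons may overlap elsewhere. Put $[m]=[R_1]\cdots[R_k]$, $X(m)=\bigcup_iX_i$, and

$$\deg m=\sum_i\deg R_i,\qquad \operatorname{len}m=\sum_i\Bigl(|X_i|-\frac{|A_i|+|B_i|}2\Bigr).$$

Let $m$ have outer ends $S,S'$, and let $\sigma,\sigma'$ be left ribbons with right ends $S,S'$. The *contact sets* of the triple $(\sigma,m,\sigma')$ are

$$Z=X(\sigma)\cap\bigl(X(m)\cup X(\sigma')\bigr),\qquad Z'=X(\sigma')\cap\bigl(X(m)\cup X(\sigma)\bigr).$$

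The triple is *proper* if $Z=S$ and $Z'=S'$. An *extension* of $m$ is a chain $(\gamma,m,\gamma'^{\mathsf T})$ such that $(\gamma,m,\gamma')$ is an improper triple in which each of $\gamma,\gamma'$ links its left end to its contact set. Let $\mathcal M_0$ be the set of middle ribbons, and let $\mathcal M_{j+1}$ consist of all extensions of members of $\mathcal M_j$.

A left ribbon $\gamma$ with ends $T,S$ has $|T|\ge|S|$ and length $\deg\gamma+(|T|-|S|)/2$. This is at least $1/2$ unless $X(\gamma)=S$. Consequently

$$\deg m\le\operatorname{len}m\le\deg m+d,\qquad j\le2\operatorname{len}m\qquad(m\in\mathcal M_j).\tag{13}$$

In particular, each coefficient of the following formal series in $\zeta$ is a finite sum:

$$L(\zeta)=\sum_{\sigma\text{ left}}\zeta^{\deg\sigma}[\sigma],\qquad K(\zeta)=\sum_{j\ge0}(-1)^j\sum_{m\in\mathcal M_j}\zeta^{\deg m}[m].$$

**Lemma 6.** *We have $L(\zeta)K(\zeta)L(\zeta)^{\mathsf T}=\sum_R\zeta^{\deg R}[R]$, where the sum is over all ribbons.*

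*Proof.* Let $\Phi(m)$ be the sum of $\zeta^{\deg\sigma+\deg m+\deg\sigma'}[\sigma][m][\sigma']^{\mathsf T}$ over the proper triples around $m$.

Apply Lemma 5 to a ribbon with $Z$ equal to its right end, and then apply it in the same way to the transpose of the remainder. This writes the ribbon uniquely as a gluing of a proper triple around a middle ribbon. Every such triple occurs, and the degrees add. By (12), the right-hand side of the lemma is $\sum_{m\in\mathcal M_0}\Phi(m)$.

Next take an improper triple $(\sigma,m,\sigma')$. Apply Lemma 5 at its contact sets, cutting $\sigma$ into $\sigma_1,\gamma$ and $\sigma'$ into $\sigma_1',\gamma'$. All four ribbons are left. The vertices cut off lie in no other member of the triple, so $(\gamma,m,\gamma')$ has the same contact sets. Thus $m^+=(\gamma,m,\gamma'^{\mathsf T})$ is an extension and $(\sigma_1,m^+,\sigma_1')$ is proper.

Conversely, start with an extension $m^+$ and a proper triple around it. Any choice of the two gluings gives an improper triple around $m$, with the contact sets of $(\gamma,m,\gamma')$. By Lemma 5 these operations are inverse, and again the degrees add. Hence

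$$\zeta^{\deg m}L(\zeta)[m]L(\zeta)^{\mathsf T}=\Phi(m)+\sum_{m^+\text{ extends }m}\Phi(m^+).$$

Summing with sign $(-1)^j$ over $m\in\mathcal M_j$ gives a telescoping series. □

Call an edge of a ribbon $R_i$ in a chain *private* if it is contained in no $X_k$ with $k\ne i$. In the graph of private edges on $X(m)$, let $\pi(m)$ be the largest number of disjoint paths between the outer ends. Let $\iota(m)$ count the isolated vertices outside those ends. Put

$$h(m)=|X(m)|+\iota(m)-\pi(m).$$

For a single ribbon, $h(R)=|X|-\operatorname{sep}R$. The next lemma is our form of the tradeoff inequality of [4].

**Lemma 7.** *Every $m\in\bigcup_j\mathcal M_j$ satisfies $h(m)\le\deg m$.*

*Proof.* Equality holds for middle ribbons. Let $m^+=(\gamma,m,\gamma'^{\mathsf T})$ be an extension with contact sets $Z,Z'$ and outer ends $T,T'$. Put $Y=Z\setminus X(m)=Z'\setminus X(m)$.

Link $T$ to $Z$ in $\gamma$ by paths that stop on first reaching $Z$, and let $U\subseteq Z$ be the set of vertices not reached. Define $U'\subseteq Z'$ likewise. Since $|X(\gamma)\setminus Z|=\deg\gamma-|U|$,

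$$|X(m^+)|=|X(m)|+|Y|+\deg\gamma+\deg\gamma'-|U|-|U'|.\tag{14}$$

An edge of $\gamma$ with an endpoint outside $Z$ is private in $m^+$, and similarly for $\gamma'$. A private edge of $m$ remains private unless it lies inside $Z$ or inside $Z'$.

Take $\pi(m)$ disjoint private paths across $m$. Shorten each to a $Z$–$Z'$ path that meets $Z$ only at its first vertex and $Z'$ only at its last. Add the vertices of $Y$ as one-vertex paths. We obtain $\pi(m)+|Y|$ disjoint *central* paths, all private in $m^+$. Call one *lost* if it starts in $U$ or ends in $U'$. The others extend to disjoint private $T$–$T'$ paths.

Consider a vertex $v$ counted by $\iota(m^+)$ but not by $\iota(m)$. It lies in $Z\cup Z'$, because other vertices lose no private edge. If it lies in $Z$ then it lies in $U$, since a vertex of $Z\setminus U$ belongs to $T$ or ends a private edge. The same holds for $Z'$ and $U'$.

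Charge each lost path and each such $v$ to a corresponding element of the disjoint union $U\sqcup U'$. Two charges can conflict only if $v$ lies on a central path. Since $v$ is isolated, that path is just $v$. Then $v\in U\cap U'$, and its two copies pay both charges. Therefore

$$\iota(m^+)-\pi(m^+)\le\iota(m)-\pi(m)-|Y|+|U|+|U'|.$$

Adding (14) gives $h(m^+)\le h(m)+\deg\gamma+\deg\gamma'$. □

Set $\kappa=d+\tau$ and $\rho=\omega\sqrt{2^\kappa/n}$. By (6), $\kappa\le\ell$ and $\rho\le2^{-3\tau/2}$.

**Lemma 8.** *Let $\tfrac12\le\lambda\le\ell$. Fix a set of chains of length $\lambda$ with $h(m)\le h_0$, each consisting of at most $4\lambda+1$ ribbons, each ribbon having at most $\kappa$ vertices. Let $F=\sum_m\pm[m]$ be their sum with any fixed signs. With probability at least $1-n^{-7\ell}$,*

$$\|F\|\le\ell^{C_3\lambda}\rho^{2\lambda-h_0}\omega^{h_0-\lambda},$$

*where $C_3$ is an absolute constant.*

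*Proof.* Let $p=\lceil4\ell^2\rceil$ and expand $\mathbb E\operatorname{tr}(FF^{\mathsf T})^p$. Each term is a closed chain $R_1,\dots,R_k$, divided into $2p$ blocks that are members of the given set or their transposes. Since the chain is closed,

$$N:=\sum_i|X_i\setminus A_i|=\sum_i|X_i\setminus B_i|=2p\lambda.$$

Let $\nu\le N$ be the number of distinct vertices outside $A_1$ in the term.

We first show that a nonzero expectation forces $\nu\le ph_0$. Consider a block $m$. Let $P$ be the set of its vertices lying in $A_1$ or an earlier block, and $P'$ the set lying in $A_1$ or a later block. The left end of $m$ lies in $P$ and the right end in $P'$. Every private edge of $m$ lies inside $P$ or inside $P'$, since otherwise its sign occurs exactly once in the term. Hence every private path across $m$ meets $P\cap P'$, and every vertex outside $P\cup P'$ is counted by $\iota(m)$. It follows that

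$$|X(m)\setminus P|+|X(m)\setminus P'|\le h(m)\le h_0.$$

Summed over the blocks, the left side counts the first and last appearance of each of the $\nu$ vertices. So $2\nu\le2ph_0$.

Next fix the *skeleton* of a term, meaning all the sets $X_i,A_i,B_i$ and the division into blocks, and sum over the edge sets. Every monomial in the signs has expectation zero or one. Moreover, the sum of $g_{E_i}\prod_{e\subseteq A_i\text{ or }e\subseteq B_i}(1+g_e)$ over $E_i$ is coefficientwise at most $c_{X_i}$. The skeleton therefore contributes at most

$$q^N\prod_i2^{-\binom{|A_i|}2}\;\mathbb E\prod_ic_{X_i}\tag{15}$$

in absolute value. Since $\mathbb E(1+g_e)^j=2^{j-1}$, this expectation gains a factor two whenever a pair of $X_i$ already lies in an earlier ribbon. Such pairs lie in

$$O_i=X_i\cap(A_1\cup X_1\cup\dots\cup X_{i-1})\supseteq A_i.$$

We have $\binom{|O_i|}2\le\binom{|A_i|}2+\kappa|O_i\setminus A_i|$ and $\sum_i|O_i\setminus A_i|=N-\nu$. Thus (15) is at most $q^N2^{\kappa(N-\nu)}$.

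Finally we count skeletons. There are at most $n^d$ choices of $A_1$ and at most $n^\nu$ choices of the other vertices, listed in order of appearance. The skeleton is then determined by a word that records the vertices entering and leaving each ribbon, by their positions in this list or in $A_1$, with marks closing ribbons and blocks. The word has length $O(N)$ and an alphabet of size $O(N+d)=O(\ell^3)$. This gives at most $n^{d+\nu}\ell^{O(N)}$ skeletons.

Since $2^\kappa\le n$, we conclude that

$$\mathbb E\operatorname{tr}(FF^{\mathsf T})^p\le n^d\Bigl(\ell^{O(\lambda)}(q2^\kappa)^\lambda(n2^{-\kappa})^{h_0/2}\Bigr)^{2p}.$$

Here $q2^\kappa=\rho^2/\omega$ and $(n2^{-\kappa})^{1/2}=\omega/\rho$. By Markov's inequality, $\|F\|$ exceeds twice the quantity in parentheses with probability at most $n^d2^{-2p}\le n^{-7\ell}$. □

*Proof of Proposition 4.* We apply Lemma 8 to $\ell^{O(1)}$ families for each of at most $(n+1)^d$ sets $W$. All these applications succeed with probability at least $1-1/n$. Put $\theta=2^{-\tau}$ and choose $C_0\ge2C_3$, so that $\ell^{C_3}\rho\le\theta$. Write $L_j$ and $K_j$ for the coefficients of $\zeta^j$.

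For $j\le\tau$, group the chains in $K_j$ by their length $\lambda\in\frac12\mathbb Z$. Their ribbons have at most $\kappa$ vertices. By (13) and Lemma 7, we have $\lambda\ge j$, and Lemma 8 applies with $h_0=\lambda$ when $\lambda>0$. It bounds each group by $\theta^\lambda$. The chains of length zero sum to $\Pi$. Hence

$$\|K_0-\Pi\|\le2\theta^{1/2},\qquad\|K_j\|\le2\theta^j\quad(1\le j\le\tau).$$

The matrix $\bar K=\sum_{j\le\tau}K_j$ is symmetric, vanishes in nonstable rows and columns, and is within $o(1)$ of $\Pi$. Thus $\bar K\succeq0$.

Now consider a family of single ribbons with at most $\kappa$ vertices, degree $j$, end sizes $a,b$, and minimum separator size $u\ge|W|$. They have length $j+(a+b)/2-u$ and $h=j+a+b-2u$. By Lemma 8, or trivially at length zero, their sum has norm at most

$$\ell^{C_3d}\,\theta^j\,\omega^{(a+b)/2-u}.\tag{16}$$

Let $\Omega=\operatorname{diag}(\omega^{|A\setminus W|/2})$. Left ribbons have $u=b$, so $\|\Omega^{-1}L_j\|\le\ell^{O(d)}\theta^j$ for $j\le\tau$.

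Every ribbon of degree at most $\tau$ occurs in (11). By Lemma 6,

$$\Lambda=\sum_{i+j+k\le\tau}L_iK_jL_k^{\mathsf T}+\Lambda',$$

where $\Lambda'$ is a sum of ribbons with at most $\kappa$ vertices and degree greater than $\tau$. By (16), $\|\Omega^{-1}\Lambda'\Omega^{-1}\|\le\ell^{O(d)}\theta^\tau$.

Put $\bar L=\sum_{i\le\tau}L_i$. The displayed sum differs from $\bar L\bar K\bar L^{\mathsf T}\succeq0$ by at most $(\tau+1)^3$ products with $i+j+k>\tau$. After multiplication by $\Omega^{-1}$ on both sides, each has norm at most $\ell^{O(d)}\theta^\tau$. Therefore $\Lambda\succeq-\ell^{O(d)}2^{-\tau^2}\Omega^2$, which is the matrix inequality in the proposition.

Lastly, a ribbon with both ends equal to $W$ has length and $h$ both equal to $|X\setminus W|$. For stable $W$, (11) and Lemma 8 give $|y_W/\delta_W-1|\le\sum_{j\ge1}\theta^j\le\frac12$. □

## 4 The first exact level

Exactness requires control of every graph $G-N[S]$, including the most atypical ones. We first show that, to leading order, a large theta number is no more likely than a prescribed stable set of the same size.

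**Lemma 9.** *If $H\sim G(m,1/2)$, then $\Pr(\vartheta(H)\ge a)\le2^{-a^2/2+o(m^2)}$, uniformly for $0\le a\le m$.*

*Proof.* Fix a small $\xi>0$. The positive semidefinite matrices of trace at most one and rank at most $\xi^{-4}$ contain a $\xi^2$-net, in Frobenius norm, of size $2^{O_\xi(m)}$. Suppose $X$ is feasible in (10) with value at least $a$. Discarding its eigenvalues below $\xi^4$ changes it by at most $\xi^2$. So some $Y$ in the net satisfies $\|X-Y\|_F\le2\xi^2$.

Let $P$ be the set of ordered pairs with $|Y_{uv}|\ge\xi/m$. Since $\|Y\|_F\le1$,

$$a-2\xi^2m\le\langle J,Y\rangle\le\xi m+\sqrt{|P|},$$

and hence $|P|\ge a^2-6\xi m^2$. As $X$ vanishes on edges, at most $4\xi^2m^2$ pairs in $P$ are edges of $H$. For a fixed $Y$, this has probability at most

$$2^{-(|P|-m)/2}\sum_{i\le4\xi^2m^2}\binom{m^2}{i}\le2^{-a^2/2+O(\xi)m^2+m}.$$

Sum over the members of the net with $|P|\ge a^2-6\xi m^2$. Since $\xi$ was arbitrary, the lemma follows. □

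*Proof of Theorem 2.* The lower bound follows from Theorem 1. Let $\mu_j=\binom nj2^{-\binom j2}$, and let $k$ be the largest integer with $\mu_k\ge\sqrt n$. Then $k=(2+o(1))\ell$, and $\mu_{j+1}/\mu_j\le n^{-1+o(1)}$ for $j\ge k$. Since $\mu_k\to\infty$, the second moment method gives $\alpha:=\alpha(G)\ge k$ with high probability [2, Section 4.5]. We establish two further properties, each holding with high probability.

First, every stable set $T$ with $|T|\ge\alpha-\ell/10$ satisfies

$$|V\setminus N[T]|\le2(\alpha-|T|).\tag{17}$$

Indeed, a counterexample has $|T|<\alpha$. It yields a stable set of size $k-b$ with $2b+1$ common nonneighbors, for some $1\le b\le\ell/10$: use $T$ itself if $|T|<k$, and a subset of size $k-1$ otherwise. The expected number of these configurations is at most

$$\mu_{k+b+1}\binom{k+b+1}{2b+1}2^{b(2b+1)}\le n^{1/2-(4/5-o(1))b}.$$

The sum over $b$ tends to zero.

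Second, put $r=\lceil(1+\varepsilon)\ell\rceil$ and $a_0=k-r=(1-\varepsilon+o(1))\ell$. For every stable $r$-set $S$, the graph $H=G-N[S]$ satisfies

$$\vartheta(H)\ge a_0\quad\Longrightarrow\quad|V(H)|\le a_0+\ell/10.\tag{18}$$

To see this, count pairs $(S,U)$ in which $S$ is a stable $r$-set and $U$ is an $m$-subset of $V\setminus N[S]$. Their expected number is at most

$$n^{r+m}2^{-\binom r2-rm}\le2^{(1-\varepsilon^2)\ell^2/2-\varepsilon\ell m+O(\ell)}.$$

Taking $m=\lceil\ell/\varepsilon\rceil$ shows that every $H$ has at most $\ell/\varepsilon$ vertices. For $a_0+\ell/10<m\le\ell/\varepsilon$, impose also the independent condition $\vartheta(G[U])\ge a_0$. By Lemma 9, the exponent becomes at most

$$\Bigl(\frac{1-\varepsilon^2}2-\varepsilon(1-\varepsilon)-\frac\varepsilon{10}-\frac{(1-\varepsilon)^2}2+o(1)\Bigr)\ell^2=\Bigl(-\frac\varepsilon{10}+o(1)\Bigr)\ell^2.$$

This proves (18).

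Now put $a=\alpha-r\ge a_0$, and suppose that some $H=G-N[S]$ has $\vartheta^{(0)}(H)>a$. By (18), $|V(H)|\le a+\ell/10$. The theta number is at most the maximum of $\sum_vx_v$ subject to $0\le x\le1$ and $x_u+x_v\le1$ on edges [7, Chapter 9]. This linear program has an optimal solution with entries in $\{0,\frac12,1\}$ [12]. Let $I_1$ and $I_{1/2}$ be the sets where it equals $1$ and $\frac12$. Then

$$|I_1|+\tfrac12|I_{1/2}|>a,\qquad|I_1|+|I_{1/2}|\le a+\ell/10,$$

so $|I_1|>a-\ell/10$. The set $T=S\cup I_1$ is stable, has more than $\alpha-\ell/10$ vertices, and has no neighbor in $I_{1/2}$. By (17), $|I_{1/2}|\le2(a-|I_1|)$, a contradiction. Hence $\beta_r(G)\le\alpha$, and (2) gives exactness. □

Applying Theorem 2 with $\varepsilon/2$ and using (5) completes the proof of Theorem 3.

## 5 Fixed levels on pseudorandom graphs

For fixed $r$, the loss in (3) is larger than the gain $2^{r/2}$. In this range the moments of Feige and Krauthgamer [6] can be repaired directly, and no randomness is needed.

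**Proposition 10.** *For every $r\ge0$ there is $c_r>0$ such that every graph $G$ on $n\ge1$ vertices satisfies $\vartheta^{(r)}(G)\ge c_rn/\lambda$, where $\lambda=\|J-2(I+A_G)\|$. In particular, for fixed $r$ we have $\vartheta^{(r)}(G)=\Theta_r(\sqrt n)$ for Paley graphs, and with high probability for $G(n,1/2)$.*

*Proof.* Put $d=r+2$ and $g=J-2(I+A_G)$. Implied constants may depend on $d$. On forms of degree $d$, define

$$\mathcal L(x_{v_1}\cdots x_{v_d})=n^{-d}\prod_{i<j}(1+g_{v_iv_j}).$$

This vanishes unless the $v_i$ are distinct and form a stable set. Thus $\mathcal L(s^rQ_G)=0$.

Let $p$ be a form of degree $k$, with $|W|+2k=d$. The only monomials of $p$ that affect $\mathcal L(x_Wp^2)$ are $p_Ux_U$ with $W\cup U$ stable of size $|W|+k$. Record their coefficients as a function $f$ on $V^k$, using one ordering of each $U$. Then $\mathcal L(x_Wp^2)$ is a bounded nonnegative multiple of

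$$n^{-d}\sum_{a,b\in V^k}f(a)f(b)\prod_{i,j}(1+g_{a_ib_j}).$$

Expand the product. The constant term gives a square. Every other term contains some factor $g_{a_ib_j}$. Once all other coordinates are fixed, its remaining factors are signs that each depend on at most one of $a_i,b_j$. By Cauchy–Schwarz, its sum has absolute value at most $\lambda n^{k-1}\|f\|_2^2$. Hence

$$\mathcal L(x_Wp^2)\ge-O(\lambda/n)\,n^{-|W|-k}\sum_Up_U^2.$$

The same expansion gives $\mathcal L(s^d)\ge1-O(\lambda/n)$.

Let $\mathcal I_A$ integrate over $[0,1]^A$, with the other variables set to zero. By equivalence of norms in finite dimension, $p_U^2=O(\mathcal I_{W\cup U}(x_Wp^2))$. So for a large enough constant $C'$, the functional

$$\mathcal L+C'\,\frac\lambda n\sum_{|A|\le d}n^{-|A|}\mathcal I_A$$

is nonnegative on SOS forms of degree $d$. The weights $n^{-|A|}$ sum to at most $e$. Applying the functional to (1) gives $\vartheta^{(r)}(G)\cdot O(\lambda/n)\ge1-O(\lambda/n)$. Together with $\vartheta^{(r)}(G)\ge1$, this proves the bound.

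Paley graphs have $\lambda\le\sqrt n+1$, and random graphs have $\lambda=O(\sqrt n)$ with high probability. The matching upper bound is $\vartheta(G)\le\lambda+2$, by (10). □

## Use of generative AI

The proofs and the text of this paper were produced by an AI model.

## References

[1] N. Alon, M. Krivelevich, and B. Sudakov, *Finding a large hidden clique in a random graph*, Random Structures Algorithms **13** (1998), 457–466.

[2] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[3] J. Baek and L. F. Vargas, *Sum-of-squares certificates for copositive matrices via recursive identities: The de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices*, preprint, 2026. arXiv:2609.01010.

[4] B. Barak, S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, *A nearly tight sum-of-squares lower bound for the planted clique problem*, SIAM J. Comput. **48** (2019), 687–735. arXiv:1604.03084.

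[5] E. de Klerk and D. V. Pasechnik, *Approximation of the stability number of a graph via copositive programming*, SIAM J. Optim. **12** (2002), 875–892.

[6] U. Feige and R. Krauthgamer, *The probable value of the Lovász–Schrijver relaxations for maximum independent set*, SIAM J. Comput. **32** (2003), 345–370.

[7] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[8] N. Gvozdenović and M. Laurent, *Semidefinite bounds for the stability number of a graph via sums of squares of polynomials*, Math. Program. **110** (2007), 145–173.

[9] C. Jones, A. Potechin, G. Rajendran, M. Tulsiani, and J. Xu, *Sum-of-squares lower bounds for sparse independent set*, in Proc. 62nd IEEE Symposium on Foundations of Computer Science (FOCS 2021).

[10] F. Juhász, *The asymptotic behaviour of Lovász' ϑ function for random graphs*, Combinatorica **2** (1982), 153–155.

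[11] C. Liu and B. Meng, *The Gvozdenović–Laurent neighborhood bound for the stability number*, preprint, 2026. hexagon:2611.01074v1.

[12] G. L. Nemhauser and L. E. Trotter, *Properties of vertex packing and independence system polyhedra*, Math. Program. **6** (1974), 48–61.

[13] J. Peña, J. Vera, and L. F. Zuluaga, *Computing the stability number of a graph via linear and semidefinite programming*, SIAM J. Optim. **18** (2007), 87–105.

[14] A. Potechin and J. Xu, *Sharp Lovász-theta bounds on random graphs*, preprint, 2026. arXiv:2609.30064.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] H. Xu, S. Fu, Y. Qiao, and D. Tao, *Sharp norms from finite structure: Graph matrices and structured chaoses*, preprint, 2026. arXiv:2609.14266.
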